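# Sharp regret bounds for satisficing in multi-armed bandit problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A satisficing agent seeks an arm whose mean reward reaches a known threshold. For Gaussian rewards, Reverdy, Srivastava, and Leonard bounded the resulting regret logarithmically in time, and later work obtained bounds independent of time. We determine the optimal leading constants. If $k$ of $N$ arms exceed the threshold by at least $\gamma$, the minimax regret is $(1+O(\sqrt\gamma))(N-k)/(2k\gamma)$, uniformly in $N$ and $k$. We give an algorithm without tuning parameters whose regret is governed by the total surplus $\Gamma$ of the satisfying arms. To leading order, an arm with deficit $\Delta$ costs at most $1/(2\Gamma)$, and it costs $(2/\Delta)\log(\Delta/\Gamma)$ when $\Delta$ is sufficiently large relative to $\Gamma$. Neither constant can be improved by a policy with the same worst-case guarantees. A variant also attains the Lai–Robbins bound when no arm is satisfying.

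## I. Introduction

Many engineering decisions call for an option that meets a specification, with little to be gained from exceeding it. Simon [1] named this objective *satisficing*. When the options must be evaluated by experiment, the basic question is how much is lost before an acceptable one is found.

Reverdy, Srivastava, and Leonard [2] posed this question for the multi-armed bandit problem. Their main guarantee, [2, Theorem 8], bounds the satisficing regret of an Upper Credible Limit (UCL) algorithm by a multiple of $\log T$, where $T$ is the horizon. It was later corrected in [3].

The regret can in fact be bounded uniformly in time. Bounded regret with a known separating value or a known optimal mean goes back to [4]–[6]. In [7], the authors studied the rule that plays the arm with the largest accumulated excess over the threshold. In [8] and [9], the authors proved bounded satisficing regret for general thresholds. In [10], the authors found the worst-case order of the regret up to logarithmic factors. In [11], the authors treated thresholds that lie close to an arm. To our knowledge, these results leave the optimal constants open, as well as the exact benefit of having several satisfying arms.

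We settle the worst case asymptotically for every number of satisfying arms. We then give a single algorithm that attains the worst-case constant and is also sharp on individual instances in two complementary regimes. Its regret depends on the *sum* of the amounts by which the satisfying arms exceed the threshold.

Section II defines the problem and reviews known bounds. Section III proves three lower bounds. Section IV presents the algorithm and our main result, Theorem 5. Section V treats sufficing, unattainable thresholds, and robust satisficing. Section VI evaluates the bounds on an example, and Section VII concludes.

## II. The multi-armed bandit problem with a satisficing objective

### A. Satisfaction in mean reward

There are $N\ge2$ arms, and arm $i$ yields independent $\mathcal N(m_i,1)$ rewards. At time $t$ a policy, possibly randomized, selects an arm $i_t$ using its past observations. It knows the threshold $\mathcal M$ but not the instance $m=(m_1,\dots,m_N)$. Let $n_i^T$ be the number of plays of arm $i$ up to time $T\in\mathbb N\cup\{\infty\}$.

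Arm $i$ is *satisfying* if $m_i\ge\mathcal M$. Its *deficit*, its *surplus*, and the *total surplus* are
$$\Delta_i=(\mathcal M-m_i)_+,\qquad \gamma_i=(m_i-\mathcal M)_+,\qquad \Gamma=\sum_i\gamma_i .$$
The satisficing regret of [2, Problem 2] is
$$J_T=\sum_i\Delta_i\,\mathbb E[n_i^T].$$
An instance is *feasible* if some arm is satisfying. It is *normalized* if $|m_i-\mathcal M|\le1$ for all $i$. Worst-case statements need some bound on the deficits, since otherwise the first play can be arbitrarily costly.

**Definition 1 (Minimax regret).** For $1\le k<N$ and $0<\gamma\le1$, let $\mathcal E(N,k,\gamma)$ be the set of normalized instances in which at least $k$ arms have surplus at least $\gamma$. Set
$$J^*(N,k,\gamma)=\inf_{\text{policies}}\ \sup_{m\in\mathcal E(N,k,\gamma)}J_\infty .$$

### B. Known bounds

Write $\gamma_*=\max_j\gamma_j$. Sums in this subsection run over non-satisfying arms.

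For $\gamma_*>0$, Theorem 8 of [2] states that $\mathbb E[n_i^T]\le(8/\Delta_i^2+3)\log T+4$. The correction [3] has leading term $(8a/\Delta_i^2)\log T$ with $a>4/3$.

Hüyük and Tekin [8], building on [6], obtain regret of order $\sum_i\Delta_i^{-1}\log(17/\Delta_i)$ on normalized instances. Michel, Hajiabolhassan, and Ortner [9] obtain regret of order
$$\sum_i\left(\Delta_i+\frac1{\Delta_i}+\frac{\Delta_i}{\gamma_*^2}\right).\tag{1}$$
For bounded rewards, Feng, Ma, and Zhu [10] obtain $(N/\gamma_*)\operatorname{polylog}(N/\gamma_*)$, with a lower bound of order $N/\gamma_*$. Both [9] and [10] also control the standard regret on infeasible instances.

Rouyer *et al.* [11] report nearly matching bounds for unbalanced gaps. This is the closest work to our logarithmic regime, although we have not compared our bounds with its full text. We claim no priority for logarithmic growth in an inverse margin, which also appears in [5]. Our contributions in that regime are the constant and its compatibility with the minimax constant.

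### C. Notation

Let $r_{i,s}$ be the reward from the $s$th play of arm $i$. Define the *accumulated shortfall* and the *effective scale* by
$$W_i(n)=\sum_{s=1}^n(\mathcal M-r_{i,s}),\qquad B=\min\{1/\Gamma,\sqrt T\}.$$
We write $a\wedge b=\min\{a,b\}$, applied coordinatewise to vectors. The policy's random seed is regarded as part of the history at time zero.

## III. Bounds on optimal performance

### A. The worst case

For $G\subseteq\{1,\dots,N\}$, let $m^G$ have means $\mathcal M+\gamma$ on $G$ and $\mathcal M-\gamma$ elsewhere. Write $\mathbb P_G$ and $\mathbb E_G$ for its law and expectation. Bandits with two known distributions originate with Feldman [12] and Rodman [13]. We analyze them with a potential whose form is inspired by Whittle's integral formula for index policies [14].

**Theorem 1 (Minimax lower bound).** *For $1\le k<N$ and $\gamma>0$, every policy satisfies*
$$\binom Nk^{-1}\sum_{|G|=k}J_\infty(m^G)\ \ge\ \frac{N-k}{2k\gamma}.$$

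*Proof.* Let $K=\sum_{|G|=k}\sum_{i\notin G}\mathbb E_G[n_i^\infty]$, so the sum of the regrets is $\gamma K$. We may assume $K<\infty$.

Put $L_j^t=\exp(-2\gamma W_j(n_j^t))$ and $L_G=\prod_{j\in G}L_j$. On the history up to time $t$, the density of $\mathbb P_G$ with respect to $\mathbb P_\emptyset$ is $L_G^t$. Let $e_k(L)=\sum_{|G|=k}L_G$, and let $L_{-i}$ denote $L$ without coordinate $i$. Then
$$K=\sum_{t\ge1}\mathbb E_\emptyset\big[e_k(L^{t-1}_{-i_t})\big].\tag{2}$$
Define the potential
$$V(L)=\int_0^\infty e_{k+1}(L\wedge x)\,\frac{dx}{x^2}.$$
Its initial value is $V(L^0)=\binom N{k+1}(1+\frac1k)=\binom Nk\frac{N-k}k$.

We first compute its drift. Under $\mathbb P_\emptyset$, a play of arm $i$ multiplies $L_i$ by an independent variable $\xi$ with
$$\mathbb E\xi=1,\qquad \mathbb E[-\log\xi]=\mathbb E[\xi\log\xi]=2\gamma^2.$$
Let $w(y)=y^{-2}(1\wedge y-\mathbb E[\xi\wedge y])$. Then $y^2w(y)$ equals $\mathbb E(y-\xi)_+$ for $y\le1$ and $\mathbb E(\xi-y)_+$ for $y>1$, so $w\ge0$. For smooth convex $h$, Taylor's formula gives $\int_0^\infty h''(y)y^2w(y)\,dy=\mathbb Eh(\xi)-h(1)$. Taking $h(z)=-\log z$ and $h(z)=z\log z$ yields
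$$\int_0^\infty w(y)\,dy=\int_0^\infty y\,w(y)\,dy=2\gamma^2.\tag{3}$$
The polynomial $e_{k+1}$ is affine in each coordinate. Substituting $x=yL_i$, we find that a play of arm $i$ decreases $V$ in conditional expectation by
$$\int_0^\infty w(y)\,e_k(L_{-i}\wedge yL_i)\,dy.\tag{4}$$

Next we show that $\mathbb E_\emptyset V(L^t)\to0$. Write $V=\sum_{|S|=k+1}V_S$, with one term for each monomial. Since $\int_0^\infty(a\wedge x)^2x^{-2}dx=2a$, the Cauchy–Schwarz inequality gives, for distinct $i,i'\in S$,
$$V_S(L)\le2\sqrt{L_{S\setminus\{i\}}L_{S\setminus\{i'\}}}\le2e_k(L).\tag{5}$$

Fix $G$ with $|G|=k$, and choose $i\in S\setminus G$. Because $K<\infty$, the following holds $\mathbb P_G$-almost surely: $L_i^t$ is eventually constant, and some $j\in G$ is played infinitely often, so that $L_j^t\to\infty$. Take $i'=j$ if $j\in S$, and any $i'\in S\setminus\{i\}$ otherwise. The set $S\setminus\{i'\}$ contains $i$ but not $j$, so $L_{S\setminus\{i'\}}\le(L_i/L_j)e_k(L)$. By (5), $V_S(L^t)/e_k(L^t)\to0$. Bounded convergence now gives
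$$\mathbb E_\emptyset V(L^t)=\sum_{|G|=k}\mathbb E_G\big[V(L^t)/e_k(L^t)\big]\to0 .$$

Summing (4) over time therefore yields
$$\binom Nk\frac{N-k}k=\sum_{t\ge1}\mathbb E_\emptyset\int_0^\infty w(y)\,e_k\big(L_{-i_t}^{t-1}\wedge yL_{i_t}^{t-1}\big)\,dy.\tag{6}$$
By (2) and (3), the right side is at most $2\gamma^2K$. ∎

A lower bound on an individual instance must exclude policies tailored to that instance. We use two worst-case requirements for this purpose.

**Definition 2.** Fix $N$. A policy is *asymptotically minimax* if
$$\limsup_{\gamma\to0}\ \gamma\sup_{m\in\mathcal E(N,1,\gamma)}J_\infty\le\frac{N-1}2 .$$
It is *$A$-uniform* if $J_\infty\le A/\Gamma$ on every normalized instance with $\Gamma>0$.

### B. Deficits comparable to the surplus

Near equality in Theorem 1 forces a policy to keep the shortfalls of the arms nearly level. This constrains its behavior on every instance close to the threshold.

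**Theorem 2 (Lower bound for small deficits).** *Fix $\theta\in\mathbb R^N$ with $\max_j\theta_j>0$, and an arm $i$ with $\theta_i<0$. On the instances $m_j=\mathcal M+\gamma\theta_j$, every asymptotically minimax policy satisfies*
$$\liminf_{\gamma\to0}\ \Gamma\,\Delta_i\,\mathbb E[n_i^\infty]\ \ge\ \tfrac12 .$$

*Proof.* Use the preceding proof with $k=1$. By (3), $\int w(y)(a\wedge yb)\,dy\le2\gamma^2(a\wedge b)$. Hence (2) and (6) give
$$2\gamma^2\sum_{t\ge1}\mathbb E_\emptyset\sum_j\big(L_j^{t-1}-L_{i_t}^{t-1}\big)_+\le2\gamma^2K-N(N-1).$$
The right side tends to zero for an asymptotically minimax policy. Thus, for each positive integer $u$,
$$X_u:=\gamma^2\sum_{t\le u/\gamma^2}\big(L_i^{t-1}-L_{i_t}^{t-1}\big)_+$$
tends to zero in $\mathbb P_\emptyset$-probability. Up to time $u/\gamma^2$, the likelihood ratio of $m$ to $m^\emptyset$ has second moment at most $\exp(u\max_j(\theta_j+1)^2)$. By Cauchy–Schwarz, $X_u\to0$ in probability under $m$ as well.

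Couple these instances by setting $\gamma W_j(n)=Y_j(\gamma^2n)$, where the $Y_j$ are independent Brownian motions with drifts $-\theta_j$. Let
$$H=\min_{j\ne i}\sup_{s\ge0}Y_j(s),\qquad \sigma=\inf\{s:Y_i(s)=H\}.$$
The supremum of $Y_j$ is exponential with rate $2\theta_j$ if $\theta_j>0$, and is infinite otherwise. Since $H$ is independent of $Y_i$,
$$\mathbb E\sigma=\frac{\mathbb EH}{|\theta_i|}=\frac1{2|\theta_i|\sum_j(\theta_j)_+}.$$

Take a sequence $\gamma\to0$ attaining the lower limit in the theorem. Pass to a subsequence along which, almost surely, $X_u\to0$ for every $u$. We claim that $\liminf\gamma^2n_i^\infty\ge\sigma$ almost surely.

Suppose instead that $\gamma^2n_i^\infty\le s<\sigma$ for infinitely many $\gamma$. Write $\max_{[0,s]}Y_i=H-2\eta$ with $\eta>0$. For each $j\ne i$, choose a compact interval $I_j$ of positive length on which $Y_j\ge H-\eta$. Take an integer $u>s+1+\sum_{j\ne i}\max I_j$. For each such $\gamma\le1$, some $j\ne i$ has $\gamma^2n_j^t>\max I_j$ by time $u/\gamma^2$. The plays of $j$ made while $\gamma^2n_j^{t-1}\in I_j$ give
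$$X_u\ge\Big(\min_{j\neq i}|I_j|-\gamma^2\Big)\big(e^{-2(H-2\eta)}-e^{-2(H-\eta)}\big).$$
This contradicts $X_u\to0$ and proves the claim.

Fatou's lemma gives $\liminf\gamma^2\mathbb E[n_i^\infty]\ge\mathbb E\sigma$. The result follows because $\Gamma\Delta_i=\gamma^2|\theta_i|\sum_j(\theta_j)_+$. ∎

### C. Deficits much larger than the surplus

The next bound is an analogue of the Lai–Robbins bound [15] in which logarithmic growth stops at time $\Gamma^{-2}$. Its proof uses the change-of-measure method of [6].

**Theorem 3 (Lower bound for large deficits).** *For each $A>0$ there is a constant $C_A$ with the following property. Consider an $A$-uniform policy, a normalized feasible instance, and an arm $i$ for which $x=\Delta_iB\in[3,\infty)$. Then*
$$\mathbb E[n_i^T]\ \ge\ \frac{2\log x-2\log\log x-C_A}{\Delta_i^2}.$$

*Proof.* By enlarging $C_A$, we may assume that $x$ is large in terms of $A$. We may also assume $\mathbb E[n_i^T]\le2\Delta_i^{-2}\log x$. Put $\eta=1/\log x$ and $t=\lfloor B^2\rfloor$. Then $B\ge x$ and $B^2/2\le t\le T$.

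Define a normalized instance $m'$ by
$$m_i'=\mathcal M+\eta\Delta_i,\qquad m_j'=m_j\wedge(\mathcal M-1/B)\quad(j\ne i).$$
Since $\gamma_j\le1/B$, we have $|m_j-m'_j|\le2/B$ for $j\ne i$. The divergence between the laws of the first $t$ plays is therefore
$$D(\mathbb P\,\|\,\mathbb P')=\tfrac12\sum_j(m_j-m_j')^2\,\mathbb E[n_j^t]\le\tfrac12(1+\eta)^2\Delta_i^2\,\mathbb E[n_i^T]+2 .$$

Let $\mathcal A=\{n_i^t\le t/2\}$. Markov's inequality gives $\mathbb P(\mathcal A)\ge1-8x^{-2}\log x$. Under $m'$, this event entails regret at least $t/(2B)\ge B/4$, and the total surplus is $\eta\Delta_i$. Uniformity thus gives $\mathbb P'(\mathcal A)\le4A/(\eta x)$.

By data processing, $D(\mathbb P\|\mathbb P')\ge\mathbb P(\mathcal A)\log(1/\mathbb P'(\mathcal A))-\log2$. Therefore
$$\Delta_i^2\,\mathbb E[n_i^T]\ge\frac2{(1+\eta)^2}\left[\Big(1-\frac{8\log x}{x^2}\Big)\log\frac{x}{4A\log x}-3\right].$$
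The result follows from $(1+\eta)^{-2}\ge1-2/\log x$. ∎

**Remark 4.** Letting $\Gamma\to0$ shows that no $A$-uniform policy has a bound on $J_\infty$ that depends on the deficits alone, as the bound of [8] does. The two kinds of guarantee are incompatible.

## IV. The capped UCL algorithm

### A. Decision heuristic

For $\ell,n\ge1$, define
$$\omega_\ell=3\log(1+\log\ell)+5,\qquad g_\ell(n)=\big(\log(\ell/\sqrt n)\big)_++\omega_\ell,$$
and the *allowance*
$$b_\ell(n)=\min\big\{\ell,\ \sqrt{2n\,g_\ell(n)}\big\}.\tag{7}$$

The *capped UCL algorithm* draws one uniformly random ordering of the arms and then makes passes $\ell=1,2,\dots$ through it. When arm $i$ has its turn in pass $\ell$, it is played for as long as
$$Q_i=\bar m_i+\frac{b_\ell(n_i)}{n_i}\ \ge\ \mathcal M .$$
Here $n_i$ and $\bar m_i$ are its play count and empirical mean over all passes so far, and $Q_i=\infty$ if $n_i=0$. A turn may be empty or may last forever. Since $b_\ell(n)\to\infty$ as $\ell\to\infty$, the next play is always defined.

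The eligibility test $Q_i\ge\mathcal M$ comes from [2]. The cap $\ell$ levels the accumulated shortfalls, as the rule in [7] does. The square-root term is a bonus of the kind used in [16], with the pass number taking the place of a known horizon.

### B. Performance

Define
$$\rho(\Gamma)=\sum_{\ell\ge1}\frac{\Gamma\wedge\ell^{-1}}{(1+\log\ell)^2},\qquad p=1\wedge\frac2{\sum_j(\gamma_j\wedge1)},$$
$$F_i(x)=2\log(1+\Delta_ix)+6\log\big(1+\log(1+x)\big)+12 .$$
Comparison with an integral gives $\sum_\ell\ell^{-1}(1+\log\ell)^{-2}\le2$. Hence $\rho\le2$, and $\rho(\Gamma)\to0$ as $\Gamma\to0$ by dominated convergence.

**Theorem 5 (Regret of the capped UCL algorithm).** *On every feasible instance, each non-satisfying arm $i$ obeys the following bounds.*

1. *If $\Gamma>0$, then*
$$\Delta_i\,\mathbb E[n_i^\infty]\le\frac{1+\rho(\Gamma)}{2\Gamma}+(2+\Delta_i)\,p .$$
2. *For every $T\le\infty$ such that $B=\min\{1/\Gamma,\sqrt T\}$ is finite,*
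$$\mathbb E[n_i^T]\le1+\frac{F_i(1+2B)}{\Delta_i^2}.$$

Statement 2 gives $\mathbb E[n_i^T]\le(1+o(1))\Delta_i^{-2}\log T$ even when $\Gamma=0$, which reduces the coefficient $8$ of [2] to $1$. Statement 1 implies (1) up to a constant, because $\Delta_i^{-1}+\Delta_i\gamma_*^{-2}\ge2/\Gamma$. Compared with the bound of [10], it has no logarithmic factors and replaces $\gamma_*$ by $\Gamma$.

The proof uses three lemmas about the stopping times
$$\tau_j(\ell)=\inf\{n\ge1:W_j(n)>b_\ell(n)\},\qquad\tau_j(0)=0.$$
Write $q_j^T(\ell)=\mathbb P(\tau_j(\ell)<T)$. Products over $j$ below run over the satisfying arms.

**Lemma 6 (Number of turns).** *Run the algorithm with any allowance that increases to infinity with $\ell$. For each non-satisfying arm $i$ there is a random variable $\Lambda_T$, independent of the rewards of arm $i$, such that $n_i^T\le\tau_i(\Lambda_T)$ and, for $\ell\ge1$,*
$$\mathbb P(\Lambda_T\ge\ell)=\int_0^1\prod_j\big[(1-u)\,q_j^T(\ell-1)+u\,q_j^T(\ell)\big]\,du\ \le\ \prod_jq_j^T(\ell-1).\tag{8}$$

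*Proof.* The test $Q_j\ge\mathcal M$ is equivalent to $W_j(n_j)\le b_\ell(n_j)$, and $\tau_j(\ell)$ is nondecreasing in $\ell$. By induction, the turn of arm $j$ in pass $\ell$ ends exactly when $n_j=\tau_j(\ell)$.

Generate the ordering by sorting independent uniform variables $U_1,\dots,U_N$ in increasing order. Let $\Lambda_T$ count the $\ell\ge1$ such that
$$\tau_j\big(\ell-\mathbf 1\{U_j>U_i\}\big)<T\quad\text{for every satisfying }j .$$
These values of $\ell$ form an initial segment. It includes every pass in which arm $i$ is played by time $T$, so $n_i^T\le\tau_i(\Lambda_T)$, with $\tau_i(\infty)=\infty$. Conditioning on $U_i=u$ gives (8). ∎

**Lemma 7 (Satisfying arms).** *Let $\epsilon_\ell=\frac14(1+\log\ell)^{-2}$ and $f(x)=\int_0^1e^{-xy}dy$. With the allowance (7), a satisfying arm $j$ obeys*
$$1-q_j^\infty(\ell)\ge\big(1-e^{-2\gamma_j\ell}\big)\big(1-\epsilon_\ell f(\gamma_j\ell)\big),\tag{9}$$
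$$q_j^T(\ell)\le e^{-\ell^2/(2T)}+1.2\,\epsilon_\ell\sqrt T/\ell\qquad(T<\infty).\tag{10}$$

*Proof.* The process $Z_n=W_j(n)+\gamma_jn$ is a standard Gaussian random walk, so for $x,z>0$,
$$\mathbb P\Big(\max_{n\le x}Z_n\ge z\Big)\le e^{-z^2/(2x)}.\tag{11}$$
For $n\ge\ell^2$ we have $b_\ell(n)=\ell$. Thus $\{\tau_j(\ell)<\infty\}$ is the union of
$$\mathcal C_1=\{\exists n:W_j(n)>\ell\},\qquad\mathcal C_2=\big\{\exists n\le\ell^2:W_j(n)>\sqrt{2ng_\ell(n)}\big\}.$$
Since $e^{2\gamma_jW_j(n)}$ is a martingale with mean one, $\mathbb P(\mathcal C_1)\le e^{-2\gamma_j\ell}$.

For $\mathcal C_2$ we use a fine geometric partition of time, as in [17]. Put
$$\kappa=g_\ell(1)\ge5,\qquad y_r=e^{-r/(2\kappa)},\qquad x_r=\ell^2y_r^2 .$$
The blocks $(x_{r+1},x_r]$ with $r\ge0$ and $x_r\ge1$ cover $\{1,\dots,\ell^2\}$. For such a block let $g=g_\ell(x_r)=\omega_\ell-\log y_r$, so $5\le g\le\kappa$.

A crossing in this block requires $Z_n>z:=\sqrt{2x_{r+1}g}+\gamma_jx_{r+1}$. Moreover,
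$$\frac{z^2}{2x_r}\ge ge^{-1/\kappa}+\gamma_j\ell y_r\sqrt{2g}\,e^{-3/(2\kappa)}\ge g-1+\gamma_j\ell y_r .$$
By (11) and the inequality $y_r\le(2\kappa+1)(y_r-y_{r+1})$, the crossing has probability at most
$$e^{1-\omega_\ell}y_re^{-\gamma_j\ell y_r}\le(2\kappa+1)e^{1-\omega_\ell}\int_{y_{r+1}}^{y_r}e^{-\gamma_j\ell y}dy\le\epsilon_\ell\int_{y_{r+1}}^{y_r}e^{-\gamma_j\ell y}dy.\tag{12}$$
For the last step, set $\lambda=1+\log\ell$. Then $2\kappa+1=2\lambda+6\log\lambda+9\le11\lambda$ and $e^{1-\omega_\ell}=e^{-4}\lambda^{-3}$, while $11e^{-4}<\frac14$.

Summing (12) gives $\mathbb P(\mathcal C_2)\le\epsilon_\ell f(\gamma_j\ell)$. The complements of $\mathcal C_1$ and $\mathcal C_2$ are increasing events in the independent rewards. By Harris's inequality [18], the probability of their intersection is at least the product of their probabilities. This proves (9).

A block containing some $n<T$ has $y_r\le e^{1/10}\sqrt T/\ell\le1.2\sqrt T/\ell$. Summing (12) over these blocks, and applying (11) to the cap, proves (10). ∎

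**Lemma 8 (Non-satisfying arms).** *Let $\Delta_i>0$.*

1. *For $h\ge0$, the time $\tau=\inf\{n\ge1:W_i(n)>h\}$ satisfies $\Delta_i\mathbb E\tau\le h+\Delta_i+1$.*
2. *With the allowance (7), $\tau_i(\ell)-1$ is stochastically dominated by*
$$R=\Delta_i^{-2}\Big[1+\big(\sqrt{F_i(\ell)-2}+Z\big)^2\Big],\qquad Z\sim\mathcal N(0,1).$$
*In particular, $\mathbb E\tau_i(\ell)\le1+F_i(\ell)/\Delta_i^2$.*

*Proof.* Wald's identity gives $\Delta_i\mathbb E\tau=\mathbb EW_i(\tau)$. Given $\tau$ and the preceding rewards, the mean overshoot is $\mathbb E[X-z\mid X>z]$ for some $z\ge0$, where $X\sim\mathcal N(\Delta_i,1)$. By log-concavity this is nonincreasing in $z$. At $z=0$ it equals $\Delta_i+\phi(\Delta_i)/\Phi(\Delta_i)\le\Delta_i+1$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. This proves 1.

For integers $n\ge\Delta_i^{-2}$ we have $2g_\ell(n)\le F_i(\ell)-2$. Therefore
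$$\mathbb P(\tau_i(\ell)>n)\le\mathbb P\big(\Delta_i\sqrt n\le\sqrt{F_i(\ell)-2}+Z\big)\le\mathbb P(R\ge n).$$
For smaller $n$, $\mathbb P(R\ge n)=1$. This proves 2. ∎

*Proof of Theorem 5.* Let
$$\psi_\ell(x)=(1-2\epsilon_\ell)e^{-2x}+2\epsilon_\ell f(x).$$
For $x\ge0$ we have $f(x)\ge e^{-x}$ and $1+e^{-2x}\ge2e^{-x}$, so $f(x)(1+e^{-2x})\ge2e^{-2x}$. Together with (9), at $x=\gamma_j\ell$ this gives
$$q_j^\infty(\ell)\le e^{-2x}+\epsilon_\ell f(x)(1-e^{-2x})\le\psi_\ell(x).$$

The function $\psi_\ell$ is the Laplace transform of a probability measure. Hence $\log\psi_\ell$ is convex and vanishes at zero, so it is superadditive on $[0,\infty)$. This combines the individual surpluses into their sum:
$$\sum_{\ell\ge1}\prod_jq_j^\infty(\ell)\le\sum_{\ell\ge1}\psi_\ell(\Gamma\ell)\le\frac{1+\rho(\Gamma)}{2\Gamma}.\tag{13}$$
The last step uses $\sum_{\ell\ge1}e^{-2\Gamma\ell}\le1/(2\Gamma)$ and $f(x)\le1\wedge x^{-1}$.

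By (9), $1-q_j^\infty(1)\ge\frac34(1-e^{-2\gamma_j})\ge\frac12(\gamma_j\wedge1)$. Thus (8) and (13) give
$$\mathbb P(\Lambda_\infty\ge1)\le\int_0^1e^{-\frac u2\sum_j(\gamma_j\wedge1)}du\le p,\qquad \mathbb E\Lambda_\infty\le p+\frac{1+\rho(\Gamma)}{2\Gamma}.$$
Since $b_\ell\le\ell$, independence and part 1 of Lemma 8 yield
$$\Delta_i\mathbb E[n_i^\infty]\le\mathbb E\Lambda_\infty+(1+\Delta_i)\,\mathbb P(\Lambda_\infty\ge1).$$
This proves statement 1.

For finite $T$, apply (10) to one satisfying arm. Since $\sum_\ell\epsilon_\ell/\ell\le\frac12$, (8) gives
$$\mathbb E\Lambda_T\le1+\big(\sqrt{\pi/2}+0.6\big)\sqrt T\le1+2\sqrt T .$$
Also $\mathbb E\Lambda_T\le\mathbb E\Lambda_\infty\le1+2/\Gamma$, so $\mathbb E\Lambda_T\le1+2B$ in all cases. By part 2 of Lemma 8, $\mathbb E[n_i^T]\le1+\mathbb EF_i(\Lambda_T)/\Delta_i^2$. The function $F_i$ is increasing and concave, so Jensen's inequality proves statement 2. ∎

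### C. Optimality

**Corollary 9 (Sharpness).** *The capped UCL algorithm has the following properties.*

1. *Its worst-case regret on $\mathcal E(N,k,\gamma)$ is at most $15J^*(N,k,\gamma)$ for all $N,k,\gamma$. It is $(1+o(1))J^*(N,k,\gamma)$ as $k\gamma\to0$, uniformly in $N$.*
2. *On the instances of Theorem 2,*
$$\Delta_i\mathbb E[n_i^\infty]=\frac{1+o(1)}{2\Gamma}.$$
*No asymptotically minimax policy has a smaller leading term.*
3. *Fix $N$. Along normalized feasible instances and horizons with finite $B\to\infty$ and $\log(\Delta_iB)/\log\log B\to\infty$,*
$$\Delta_i\mathbb E[n_i^T]=\frac{(2+o(1))\log(\Delta_iB)}{\Delta_i}.$$
*No $A$-uniform policy has a smaller leading term, whatever the value of $A$.*

*Proof.* On normalized instances, Theorem 5 bounds the regret from each non-satisfying arm by
$$\frac{1+\rho(\Gamma)}{2\Gamma}+3\Big(1\wedge\frac2\Gamma\Big).$$
This expression is nonincreasing in $\Gamma$, is at most $15/(2\Gamma)$, and is $(1+o(1))/(2\Gamma)$ as $\Gamma\to0$. On $\mathcal E(N,k,\gamma)$ we have $\Gamma\ge k\gamma$ and at most $N-k$ non-satisfying arms, so Theorem 1 gives 1.

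The same estimates show that the algorithm is asymptotically minimax and $8N$-uniform. Statements 2 and 3 follow by comparing Theorem 5 with Theorems 2 and 3. ∎

Tuning the allowance to $\gamma$ identifies the minimax value without the condition $k\gamma\to0$.

**Corollary 10 (Minimax value).** *For all $1\le k<N$ and $0<\gamma\le1$,*
$$\frac{N-k}{2k\gamma}\ \le\ J^*(N,k,\gamma)\ \le\ (1+2\sqrt\gamma)^2\,\frac{N-k}{2k\gamma}.$$

*Proof.* The lower bound is Theorem 1. For the upper bound, use the allowance $b_\ell(n)=a\ell$ with $a=\gamma^{-1/2}$, and put $z=e^{-2a\gamma}$. The martingale bound used for $\mathcal C_1$ gives $q_j^\infty(\ell)\le z^\ell$ for at least $k$ arms. By (8) and $z\le e^{-(1-z)}$,
$$\mathbb E\Lambda_\infty\le\sum_{\ell\ge1}\int_0^1e^{-k(1-z)(\ell-1+u)}du=\frac1{k(1-z)}\le\frac{1+2a\gamma}{2ak\gamma}.$$
By part 1 of Lemma 8, each non-satisfying arm costs at most $(a+2)\mathbb E\Lambda_\infty\le(1+2\sqrt\gamma)^2/(2k\gamma)$. ∎

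## V. Other satisficing problems

### A. Sufficing

The sufficing algorithms of [2] take an error probability $\delta$ as input. The capped UCL algorithm gives a guarantee over the whole horizon for every $\delta$, without that input. Light tails for satisficing regret were obtained earlier in [10].

**Corollary 11.** *Let $\Gamma>0$, $\delta\in(0,1)$, and $y=2(1+2/\Gamma)/\delta$. With probability at least $1-\delta$, all non-satisfying arms obey*
$$n_i^\infty\le1+\frac{2F_i(y)+4\log(2N/\delta)}{\Delta_i^2}.$$

*Proof.* By (13), the number of passes started has mean at most $1+2/\Gamma$. With probability at least $1-\delta/2$ it is at most $y$, and then $n_i^\infty\le\tau_i(\lfloor y\rfloor)$ for all $i$. In Lemma 8 with $\ell=\lfloor y\rfloor$, we have $\Delta_i^2R\le2F_i(y)+2Z^2$. Since $\mathbb P(Z^2>2\log(2N/\delta))\le\delta/(2N)$, a union bound completes the proof. ∎

### B. Unattainable thresholds

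Following [9] and [10], we ask for small standard regret when no arm is satisfying. Put $d_i=\max_jm_j-m_i$. By [19, Theorem 8.1 and its proof], there are a horizon-free policy $\pi_0$ and a universal constant $C_0$ such that, whenever $d_i>0$,
$$\mathbb E[n_i^T]\le C_0\Big(1+\frac{1+\log T}{d_i^2}\Big),\qquad\limsup_{T\to\infty}\frac{\mathbb E[n_i^T]}{\log T}\le\frac2{d_i^2}.\tag{14}$$

The *combined algorithm* runs capped UCL and keeps a paused copy of $\pi_0$. Each component sees only its own rewards. Suppose pass $8^r$, with $r\ge1$, ends and capped UCL has made at most $2^r$ plays in total. Then $\pi_0$ is run until its own play count reaches $T_r=\lfloor e^{r^2}\rfloor$, after which capped UCL resumes.

**Theorem 12 (Regret of the combined algorithm).**

1. *On an infeasible instance, $\sum_id_i\mathbb E[n_i^T]\le\big(\sum_{i:d_i>0}2/d_i+o(1)\big)\log T$.*
2. *On a feasible instance, let $\tilde n_i$ count all plays of a non-satisfying arm $i$ by $\pi_0$. Then $\mathbb E\tilde n_i\le C(1+\Delta_i^{-2})$ for a universal $C$. If the instance is normalized, then also $\Gamma\Delta_i\mathbb E\tilde n_i\le\rho_0(\Gamma)$, where $\rho_0$ is a universal bounded function that tends to zero as $\Gamma\to0$.*

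*Hence the asymptotic statements of Corollary 9 also hold for the combined algorithm.*

*Proof.* Suppose the instance is infeasible, and let $\Sigma_r=\sum_i\tau_i(8^r)$. Lemma 8 gives $\|\Sigma_r\|_2=O(r)$, with a constant depending on the instance. Let $r_0=O(\sqrt{\log T})$ be the first $r\ge1$ with $T_r\ge T$. Once $\pi_0$ is called with some $r\ge r_0$, capped UCL makes no further play up to time $T$. Its number of plays is therefore at most
$$\Sigma_{r_0}+\sum_{r\ge r_0}\Sigma_{r+1}\mathbf 1\{\Sigma_r>2^r\}.$$
Since $\mathbf 1\{\Sigma_r>2^r\}\le2^{-r}\Sigma_r$, Cauchy–Schwarz bounds the expectation by $O(r_0)+\sum_rO(r^22^{-r})=o(\log T)$. Statement 1 follows from (14).

Now suppose there are $k\ge1$ satisfying arms. For $\ell=8^r$ and $n\le2^r$ we have $b_\ell(n)^2/(2n)\ge\log4^r$. A union bound gives $\mathbb P(\tau_j(8^r)\le2^r)\le2^{-r}$ for each satisfying $j$. Thus call $r$ occurs with probability at most $2^{-kr}$, independently of the rewards of $\pi_0$. By (14),
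$$\mathbb E\tilde n_i\le\sum_{r\ge1}2^{-kr}\min\Big\{T_r,\ C_0\Big(1+\frac{1+r^2}{d_i^2}\Big)\Big\}.$$
The first bound in statement 2 follows from $d_i\ge\Delta_i$.

On a normalized instance, $\Gamma\Delta_i\le\Gamma\le k$. Also $\Gamma\Delta_i\le kd_i^2$, because $d_i\ge\max\{\Delta_i,\Gamma/k\}$. Since $k2^{-kr}\le2^{-r}$,
$$\Gamma\Delta_i\mathbb E\tilde n_i\le\rho_0(\Gamma):=\sum_{r\ge1}2^{-r}\min\{\Gamma T_r,\ C_0(2+r^2)\}.$$
This function is bounded and tends to zero with $\Gamma$ by dominated convergence. Moreover, $\rho_0(\Gamma)/\Gamma$ is nonincreasing, so the proof of Corollary 9 applies with these additional lower-order terms. ∎

**Remark 13 (Robust satisficing).** For Gaussian rewards with known, possibly unequal, variances, [2, Lemma 5] reduces satisficing in instantaneous reward to a unit-variance problem in mean reward. Our results therefore apply to those problems, with deficits, surpluses, and regret measured in standardized units.

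## VI. Numerical example

The following values are evaluations of the bounds, not simulations. Take $N=20$, with ten arms of surplus $10^{-3}$ and ten arms of deficit $10^{-3}$. Then $\Gamma=0.01$ and $\rho(\Gamma)<0.3$.

| Bound on the regret | Value |
|---|---|
| Upper bound stated in [2, Theorem 8] | about $8\times10^4\log T$ |
| Expression (1), without its constant | about $2\times10^4$ |
| Theorem 5, with no tuning | below $671$ |
| Corollary 10, tuned to $\gamma$ | below $566$ |
| Lower bound of Theorem 1, averaged over labelings | $500$ |

## VII. Conclusion

We showed that the minimax satisficing regret is asymptotic to $(N-k)/(2k\gamma)$ as $\gamma\to0$, uniformly in $N$ and $k$. The capped UCL algorithm knows neither $k$ nor $\gamma$. It is always within a universal factor of the minimax regret, and it attains the leading constant as $k\gamma\to0$. It also attains the two instance-wise rates $1/(2\Gamma)$ and $(2/\Delta_i)\log(\Delta_i/\Gamma)$.

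The instance-wise results are optimal within the classes of Definition 2. They do not determine the best leading term when $\Delta_i/\Gamma\to0$, or when this ratio diverges no faster than a power of $\log(1/\Gamma)$. Those regimes, and the sharp constants for non-Gaussian rewards, remain open.
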